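\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Dc}{\widetilde{\mathcal{D}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\widetilde{\mathbb{E}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\PQ}{\mathrm{PQ}(\mathcal{H})}
\newcommand{\err}{\mathrm{err}}
\newcommand{\errc}{\widetilde{\mathrm{err}}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof that Randomized Fair Classifiers\\ Tolerate Malicious Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the accuracy that a fairness-constrained learner must give up when an
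$\alpha$ fraction of its data is malicious. \citet{blum} showed that, with
randomized classifiers, the loss is $\Theta(\alpha)$ for Demographic Parity and
$\Theta(\sqrt{\alpha})$ for Equal Opportunity. Their two upper bounds use
different constructions. We derive both from one construction, analyzed by a
single application of the definition of total variation distance. The repair
that works for Demographic Parity also works for Equal Opportunity, provided each
prediction is first flipped with a small probability. The proof does not estimate
corrupted rates, compute mixing probabilities, or distinguish small groups from
large ones. Its bounds hold for any number of groups: they are $2\alpha$ and
$\sqrt{8c\alpha}$, where at least a $1/c$ fraction of each group is positive.
\end{abstract}

\section{Introduction}

Classifiers that make decisions about people are often required to treat
demographic groups alike, and they are often trained on data that cannot be fully
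trusted. These two circumstances interact. A few planted examples can change the
statistics of a small group, and a fairness constraint then passes the change on
to everyone else.

\citet{lampert} proved that malicious noise can do serious damage to a fair
learner that must answer from a fixed class $\Hc$. \citet{blum} showed that a
little randomization keeps the loss in accuracy small, whatever the sizes of the
groups. This paper gives a simpler proof of their result.

\subsection{Our Contributions}

We use the randomized class of \citet{blum}, writing a randomized classifier as
the function $f(x,z)\in[0,1]$ that gives its probability of predicting $1$ on
features $x$ in group $z$.

\begin{definition}[$\PQ$]\label{def:pq}
The class $\PQ$ consists of the classifiers
\[
f(x,z)=(1-p_z)\,h(x,z)+p_zq_z,\qquad h\in\Hc,\quad p_z,q_z\in[0,1].
\]
\end{definition}

On each group, $f$ is an arbitrary convex combination of $h$ and the constants $0$
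and $1$. Mixing $f$ with further constants therefore keeps it in $\PQ$. The
question is the following.

\begin{center}
\emph{How much must a classifier that is fair on the clean distribution be
changed\\ to make it fair on the corrupted one?}
\end{center}

Our answer has three parts.
\begin{enumerate}
\item One inequality (Proposition~\ref{prop:repair}) bounds the change on the
examples that the constraint counts. Demographic Parity counts every example, so
its $O(\alpha)$ bound is a special case (Theorem~\ref{thm:dp}).
\item Applying the same inequality to a slightly noisy copy of the optimal
classifier gives the $O(\sqrt\alpha)$ bound for Equal Opportunity
(Theorem~\ref{thm:eo}).
\item Neither bound depends on the number of groups. The second also has the right
dependence on the fraction of positives, as a reweighting of the hard instance of
\citet{blum} shows (Theorem~\ref{thm:lower}).
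\end{enumerate}
The proofs use no result from the literature. The separate results of \citet{blum}
on Equalized Odds, calibration and minimax fairness are not treated here.

\section{Related Work}

Malicious noise goes back to \citet{valiant} and \citet{kearns}. Without fairness
constraints, \citet{blanc} gives a sample-efficient learner that attains the
optimal error for randomized hypotheses. With them, \citet{lampert} study
malicious noise and \citet{celis} study adversarial changes to group membership.

The closest work is \citet{blum}, whose Theorems 1--3 we reprove. For each
fairness notion they bound how far corruption moves the rate of a group, write
piecewise formulas for $p_z$ and $q_z$, and verify these formulas for each
direction of movement. For Demographic Parity they return each group to its clean
rate. They observe that this is too expensive for Equal Opportunity when the true
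positive rate is near $0$ or $1$. They therefore build two other candidates, each
matching the corrupted rate of one of two groups, and choose between them by cases
on the size of the smaller group and on the position of the rates relative to
$1/2$. Our classifier for Demographic Parity is theirs, with a shorter analysis.
For Equal Opportunity both the classifier and the analysis differ.

\citet{agarwal} show that the accuracy of the randomized fair Bayes-optimal
classifier is robust to malicious noise. That statement concerns the optimum over
all classifiers, whereas here $\Hc$ is arbitrary and the output must lie in $\PQ$.
We rely on their abstract for this description and have not compared proofs.

Our ingredients have precedents. Mixing a classifier with constants on each group
is the post-processing of \citet{hardt}. The fact that a one-directional change
costs exactly the change in rate is the binary case of the optimal transport view
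of parity \citep{jiang,xian}. Moving a feasible point into the interior before
perturbing the constraints is the familiar use of a Slater point in convex
optimization.

\section{Preliminaries}

An example $(X,Y,Z)\sim\D$ consists of features $X$, a label $Y\in\{0,1\}$, and a
group $Z$ from a finite set. Hypotheses in $\Hc$ are binary and may depend on the
group. We abbreviate $f(X,Z)$ to $f$ and write $\E$ for expectation under $\D$.
The error of $f$ is $\err(f)=\E|f-Y|$, so
\[
|\err(f)-\err(g)|\le \E|f-g|.
\]
As in \citet{blum}, we assume that $\Hc$ contains a most accurate fair hypothesis
$h^*$ for $\D$. For Equal Opportunity we also use their assumption that, for a
constant $c$,
\begin{equation}\label{eq:pos}
\E[Y\mid Z=z]\ge 1/c\qquad\text{for every group } z.
\end{equation}

\subsection{Fairness Notions}

Put $W=1$ for Demographic Parity \citep{calders} and $W=Y$ for Equal Opportunity
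\citep{hardt}. A classifier $f$ is \emph{fair on $\D$, with rate $t\in[0,1]$}, if
\begin{equation}\label{eq:fair}
\E\big[(f-t)\,W\,\one\{Z=z\}\big]=0\qquad\text{for every group } z.
\end{equation}
This says that every group has acceptance rate $t$ (when $W=1$) or true positive
rate $t$ (when $W=Y$). A group whose rate is undefined imposes no condition.

\subsection{Adversary Model}

An adversary of power $\alpha\in(0,1]$ replaces $\D$ by any distribution $\Dc$
within total variation distance $\alpha$. This includes every malicious mixture
$(1-\alpha)\D+\alpha\mathcal{Q}$. A tilde marks a quantity computed under $\Dc$.
We use the distance bound in its standard equivalent form:
\begin{equation}\label{eq:tv}
|\E\varphi-\Ec\varphi|\le L\alpha
\qquad\text{whenever $\varphi$ takes values in an interval of length $L$.}
\end{equation}
Like \citet{blum}, we work at the level of distributions.
Appendix~\ref{app:remarks} covers adversaries that adapt to a sample.

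\subsection{Core Learning Problem}

The goal set by \citet{blum} is to exhibit $\hat h\in\PQ$ that is exactly fair on
$\Dc$ and has small $|\err(\hat h)-\err(h^*)|$. Thus fairness is measured on the
corrupted distribution and accuracy on the clean one. The construction of $\hat h$
may use $\D$ and $h^*$. A learner needs neither: \emph{Fair-ERM} minimizes $\errc$
over the members of $\PQ$ that are fair on $\Dc$, and it inherits the bound on
excess error (Corollary~\ref{cor:erm}).

\section{Main Results: Demographic Parity and Equal Opportunity}

Both upper bounds come from the next statement. All proofs are in
Appendix~\ref{app:proofs}.

\begin{proposition}[Repair after corruption]\label{prop:repair}
Let $g$ be a randomized classifier that is fair on $\D$. There are $p_z\in[0,1]$
and $q_z\in\{0,1\}$ such that $\hat h=(1-p_Z)g+p_Zq_Z$ is fair on $\Dc$ and
\[
\E\big[\,|\hat h-g|\,W\big]\le 2\alpha .
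\]
\end{proposition}

On each group we slide $g$ toward $0$ or toward $1$ until the corrupted rate equals
the clean rate of $g$. Within a group all predictions move the same way, so the
amount of change is the gap between the clean and corrupted rates of the
\emph{repaired} classifier. Total variation bounds the weighted sum of these gaps
directly.

\subsection{Demographic Parity}

\begin{theorem}\label{thm:dp}
For every $\Hc$, $\D$ and $\Dc$ as above, some $\hat h\in\PQ$ satisfies
Demographic Parity on $\Dc$ and
\[
|\err(\hat h)-\err(h^*)|\le\E|\hat h-h^*|\le 2\alpha .
\]
\end{theorem}

This is the proposition with $W=1$. A loss of order $\alpha$ is unavoidable
(Appendix~\ref{app:remarks}).

\subsection{Equal Opportunity}

\begin{theorem}[Upper Bound]\label{thm:eo}
For every $\Hc$, $\D$ and $\Dc$ as above, with $\D$ satisfying \eqref{eq:pos}, some
$\hat h\in\PQ$ satisfies Equal Opportunity on $\Dc$ and
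\[
|\err(\hat h)-\err(h^*)|\le\E|\hat h-h^*|\le\sqrt{8c\alpha}.
\]
\end{theorem}

Now the proposition controls the change only on positive examples. To control it
everywhere, first flip each prediction of $h^*$ with probability $\varepsilon$.
Every prediction is then at distance between $\varepsilon$ and $1$ from both
constants, so the repair moves all members of a group by the same amount, up to a
factor $1/\varepsilon$. The flip costs $\varepsilon$ and the repair costs
$O(\alpha/\varepsilon)$. Balancing the two produces the square root, which cannot
be improved.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $c\ge2$ and $0<\alpha\le 1/(4c)$. There are a class $\Hc$, a distribution $\D$
on two groups satisfying \eqref{eq:pos}, and a mixture
$\Dc=(1-\alpha)\D+\alpha\mathcal{Q}$ such that every randomized classifier $f$
satisfying Equal Opportunity on $\Dc$ has
\[
\err(f)-\err(h^*)\ge\sqrt{c\alpha}/6 .
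\]
\end{theorem}

Finally, both upper bounds pass to a learner that sees only $\Dc$.

\begin{corollary}\label{cor:erm}
If $f$ solves Fair-ERM to within $\eta\ge0$ of the optimal value, then
$\err(f)-\err(h^*)$ is at most $4\alpha+\eta$ for Demographic Parity, and at most
$\sqrt{8c\alpha}+2\alpha+\eta$ for Equal Opportunity under \eqref{eq:pos}.
\end{corollary}

\section{Discussion}

The two fairness notions are equally stable on the examples they count: in both
cases the repair changes at most $2\alpha$ of probability mass there. The gap
between $\alpha$ and $\sqrt\alpha$ is the price of also protecting the negative
examples, which Equal Opportunity ignores and accuracy does not. Group sizes play
no part in the upper bounds, because the argument never divides by them.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2025)]{agarwal}
S.~Agarwal, A.~Deshpande, R.~Rajaraman, and R.~Sundaram.
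Optimal fair learning robust to adversarial distribution shift.
\emph{ICML}, PMLR 267:513--530, 2025.

\bibitem[Blanc(2026)]{blanc}
G.~Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

\bibitem[Blum et~al.(2024)]{blum}
A.~Blum, P.~Okoroafor, A.~Saha, and K.~Stangl.
On the vulnerability of fairness constrained learning to malicious noise.
\emph{AISTATS}, 2024. arXiv:2307.11892.

\bibitem[Calders et~al.(2009)]{calders}
T.~Calders, F.~Kamiran, and M.~Pechenizkiy.
Building classifiers with independency constraints. \emph{ICDM Workshops}, 2009.

\bibitem[Celis et~al.(2021)]{celis}
L.~E. Celis, A.~Mehrotra, and N.~K. Vishnoi.
Fair classification with adversarial perturbations. \emph{NeurIPS}, 2021.

\bibitem[Hardt et~al.(2016)]{hardt}
M.~Hardt, E.~Price, and N.~Srebro.
Equality of opportunity in supervised learning. \emph{NeurIPS}, 2016.

\bibitem[Jiang et~al.(2019)]{jiang}
R.~Jiang, A.~Pacchiano, T.~Stepleton, H.~Jiang, and S.~Chiappa.
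Wasserstein fair classification. \emph{UAI}, 2019. arXiv:1907.12059.

\bibitem[Kearns and Li(1993)]{kearns}
M.~Kearns and M.~Li. Learning in the presence of malicious errors.
\emph{SIAM Journal on Computing}, 22(4):807--837, 1993.

\bibitem[Konstantinov and Lampert(2022)]{lampert}
N.~Konstantinov and C.~H. Lampert.
Fairness-aware PAC learning from corrupted data.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2102.06004.

\bibitem[Valiant(1985)]{valiant}
L.~G. Valiant. Learning disjunctions of conjunctions. \emph{IJCAI}, 1985.

\bibitem[Xian et~al.(2023)]{xian}
R.~Xian, L.~Yin, and H.~Zhao.
Fair and optimal classification via post-processing. \emph{ICML}, 2023.
arXiv:2211.01528.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Let $t$ be the rate of $g$ on $\D$. Fix a group $z$, and move $f$ linearly from the
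constant $0$ to $g$, and then from $g$ to the constant $1$. The quantity
$\Ec[(f-t)W\one\{Z=z\}]$ varies continuously, starts out nonpositive and ends
nonnegative. On group $z$, let $\hat h$ be a point of the path at which it
vanishes. Then $\hat h$ has the stated form and is fair on $\Dc$ with rate $t$.

With $s_z=2q_z-1\in\{-1,1\}$ we have $|\hat h-g|=s_Z(\hat h-g)$. Hence
\[
\E\big[\,|\hat h-g|\,W\big]
=\E\big[s_Z(\hat h-t)W\big]
\le\Ec\big[s_Z(\hat h-t)W\big]+2\alpha
=2\alpha .
\]
The three steps use, in order, \eqref{eq:fair} for $g$ on $\D$, \eqref{eq:tv} for a
function with values in $[-1,1]$, and \eqref{eq:fair} for $\hat h$ on $\Dc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Apply Proposition~\ref{prop:repair} with $g=h^*$ and $W=1$.
\end{proof}

\subsection{Equal Opportunity}

\begin{proof}[Proof of Theorem~\ref{thm:eo}]
Let $\varepsilon=\sqrt{2c\alpha}$, so the claimed bound is $2\varepsilon$. We may
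assume $\varepsilon<1/2$, since otherwise a constant classifier meets it. The
classifier $g=(1-2\varepsilon)h^*+\varepsilon$ is fair on $\D$, being an affine
function of $h^*$. It satisfies $|g-h^*|=\varepsilon$ and
$\varepsilon\le g\le1-\varepsilon$.

Apply Proposition~\ref{prop:repair} to $g$ with $W=Y$. The resulting $\hat h$ lies
in $\PQ$ and is fair on $\Dc$. Since $|\hat h-g|=p_Z|q_Z-g|$ lies between
$\varepsilon p_Z$ and $p_Z$,
\[
\E|\hat h-g|
\le\E[p_Z]
\overset{\eqref{eq:pos}}{\le}c\,\E[p_ZY]
\le\frac{c}{\varepsilon}\,\E\big[\,|\hat h-g|\,Y\big]
\le\frac{2c\alpha}{\varepsilon}
=\varepsilon .
\]
Therefore $\E|\hat h-h^*|\le2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the four-point instance of \citet{blum}, reweighted to show the dependence
on $c$. Group $B$ has mass $r=\sqrt{c\alpha}\le1/2$ and a $1/c$ fraction of
positives. Group $A$ has the remaining mass and is half positive. Let $X=Y$, and
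let $\Hc$ consist of $h^*(x,z)=x$, which is fair and has error $0$. Let
$\mathcal{Q}$ be the point mass at $(x,y,z)=(0,1,B)$.

The clean positives of $B$ have mass $r/c=\alpha/r$. The planted point therefore
makes up a share $r/(r+1-\alpha)\ge2r/3$ of the positives of $B$ under $\Dc$. Put
$u=f(0,B)$. Equality of the corrupted false negative rates gives
$1-f(1,A)\ge\frac{2r}{3}(1-u)$. Under $\D$, the positives of $A$ have mass at least
$1/4$ and the negatives of $B$ have mass at least $r/2$. Thus
\[
\err(f)\ge\frac14\cdot\frac{2r}{3}(1-u)+\frac r2\,u\ge\frac r6 .\qedhere
\]
\end{proof}

\subsection{Fair-ERM}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
The classifier $\hat h$ of Theorem~\ref{thm:dp} or~\ref{thm:eo} is feasible for
Fair-ERM. By \eqref{eq:tv},
\[
\err(f)\le\errc(f)+\alpha\le\errc(\hat h)+\alpha+\eta\le\err(\hat h)+2\alpha+\eta .
\qedhere
\]
\end{proof}

\section{Remarks on the Statements}\label{app:remarks}

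The proofs above do not depend on these remarks.

\paragraph{The order $\alpha$ in Theorem~\ref{thm:dp} is optimal.}
Let $Y\in\{0,1\}$ and $Z\in\{A,B\}$ be uniform and independent, with $X=Y$ and
$h^*(x,z)=x$. Mix in mass $\alpha$ at $(1,1,B)$. Under $\Dc$, a classifier $f$ has
acceptance rate at most $\frac12+f(0,A)$ on $A$, and at least
$\frac12+\frac{\alpha}{1+\alpha}-(1-f(1,B))$ on $B$. Parity then forces
$\err(f)\ge\frac14\big(f(0,A)+1-f(1,B)\big)\ge\alpha/8$, while $\err(h^*)=0$.

\paragraph{Corollary~\ref{cor:erm} must be one-sided.}
Take the same $\D$, and let $\Hc$ consist of $h(x,z)=x$ and the constant $0$. Obtain
$\D'$ by moving mass $\alpha\le1/4$ from $(1,1,B)$ to $(0,1,B)$. For either
fairness notion, the best fair hypothesis has error $0$ on $\D$ and error $1/2$ on
$\D'$. The adversary can present $\D$ in both cases, and the errors of any output
on $\D$ and $\D'$ differ by at most $\alpha$. So no learner that sees only $\Dc$
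can guarantee $|\err(f)-\err(h^*)|<1/4-\alpha/2$. The absolute value belongs to the
existence statements, which are what \citet{blum} prove. A learner may do much
better than $h^*$.

\paragraph{Adaptive adversaries.}
In the proofs of Theorems~\ref{thm:dp} and~\ref{thm:eo}, inequality \eqref{eq:tv}
is applied only to a function of the triple $(h^*,Y,Z)$. So $\alpha$ need only
bound the distance between the clean and corrupted laws of this triple. With $k$
groups the triple takes at most $4k$ values; call their clean probabilities
$\pi_i$. Draw $n$ independent examples from $\D$, let an adversary inspect them and
replace any $m$, and let $\Dc$ be the resulting empirical distribution. Both
theorems then hold with $\alpha=m/n+\delta$, where $\delta$ is the distance between
the law of the triple and its empirical law before corruption. By Cauchy--Schwarz,
the mean of $\delta$ is at most $\frac12\sum_i\sqrt{\pi_i/n}\le\sqrt{k/n}$. This
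also covers an adversary that picks a new distribution within distance $\alpha_0$
of $\D$ before each draw: couple each draw optimally with a fresh clean one, so
that $m/n$ has mean at most $\alpha_0$.

\end{document}
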